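\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{pf}{\par\emph{Proof: }}{\hfill$\Box$\par}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\DeclareMathOperator{\erg}{erg}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp worst-case thresholds for synchronization via multiple directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much synchronizability can be lost when identical systems are coupled through $r$ directed networks instead of one. The networks are constant, the inner coupling matrices are symmetric positive semidefinite, and the systems satisfy the usual one-sided Lipschitz condition. If all weighted outdegrees are at most $1$, we show that Wu's joint threshold $\xi_M$ is at least $1-\frac{1+\sqrt r}{2}$, whatever the number of nodes. The bound is best possible even for $r$ labelings of one directed tree, each with threshold $1$. No other method of proof can improve it, because beyond it there are linear examples that diverge. For $m$-dimensional systems and any number of networks, the factor $\frac{1+\sqrt r}{2}$ in the synchronization criterion can be replaced by the K\"onig--Tomczak-Jaegermann bound from the theory of projection constants. This factor is asymptotically optimal. It is exactly optimal for $m=2,3,7,23$, where it equals $4/3$, the golden ratio, $5/2$ and $14/3$. For coupled Lipschitz maps whose inner coupling matrices sum to the identity, the optimal dimension-free factor is $\sqrt r$.
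\end{abstract}

\begin{IEEEkeywords}
synchronization, directed graphs, multilayer networks, projection constants
\end{IEEEkeywords}

\section{Introduction}

Synchronization in one directed network can be established with a Lyapunov function that is a weighted sum of squared distances between the systems \cite{wuchua,wu05}. Often, however, different state variables are exchanged through different networks \cite{sorrentino,genio}, and one set of weights must then serve them all. For coupling matrices $G_1,\dots,G_r$, Wu \cite{wu} measured the best common choice by a number $\xi_M(G_1,\dots,G_r)$. It is the amount of instability in the individual systems that the networks are guaranteed to overcome. He asked when it equals $\min_k\xi_M(G_k)$, proved equality for normal matrices, and gave three graphs for which the two values are $0.838$ and $0.852$. This leaves open how large the loss can be, and whether it belongs to the dynamics or only to the Lyapunov function.

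Earlier criteria for noncommuting directed networks work best when the networks are nearly balanced or nearly compatible. The general lower bound on $\xi_M$ in \cite[Theorem 3.4]{wu} is a Rayleigh quotient, which can be of order $-\sqrt n$ on $n$ nodes with outdegrees at most $1$. Liu \cite{liu} requires the left null vectors of the $G_k$ to be close to each other. The linear stability conditions of Kastendiek, Niehues and Hellmann \cite{knh} compare the asymmetry of the edge weights with the algebraic connectivity. In the other direction, directed matrix-weighted Laplacians can be unstable \cite{tuna}, and consensus matrices need not share a quadratic Lyapunov function \cite{ot}. For $r$ arbitrary matrices, quadratic norms approximate the joint spectral radius within a factor $\sqrt r$ \cite{bn}, but they need not have the sign pattern used for nonlinear systems.

We describe each network by two numbers $\alpha$ and $\tau$ such that $\alpha I-G_k$ has ergodicity coefficient at most $\tau$. For a Laplacian matrix, both can be taken to be the largest outdegree. Such coefficients are a standard tool for a single network \cite{dobrushin,laj}. For constant networks and symmetric positive semidefinite inner coupling matrices of order $m$, we prove that every instability level $\xi<\alpha-\kappa\tau$ (Definition \ref{def:adm}) is overcome, where
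\begin{equation}\label{eqn:const}
\begin{gathered}
\kappa=\min\Big\{\frac{1+\sqrt r}{2},\ \delta_m\Big\},\\
\delta_m=\frac{2+(m-1)\sqrt{m+2}}{m+1}.
\end{gathered}
\end{equation}
The criterion 1) does not depend on $n$, 2) needs no commutativity, normality or balance, and 3) has the best possible constant when $m\geq 2r$, and also when $m\in\{2,3,7,23\}$ and $r\geq m(m+1)/2$. The extremal examples are built from directed trees, which are optimal networks when used alone \cite{nm}.

Section \ref{sec:prelim} collects definitions and known facts. The bounds and matching examples are in Section \ref{sec:continuous}, and Section \ref{sec:discrete} treats coupled maps.

\section{Mathematical preliminaries}\label{sec:prelim}

We write $e_i$ for the unit vectors, $e$ for the all-ones vector, $E_i=e_ie_i^T$ and $J=ee^T$. The relation $A\succeq B$ means that the Hermitian part of $A-B$ is positive semidefinite. The spectral radius of $A$ is $\rho(A)$, and $|A|$ is its entrywise absolute value. A Laplacian matrix has the outdegrees on its diagonal, so an edge from $i$ to $j$ means that system $j$ influences system $i$. Throughout, $n\geq2$.

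\begin{definition}[\cite{wu}]
Let $\cal W$ consist of the matrices $\sum_{i<j}u_{ij}(e_i-e_j)(e_i-e_j)^T$ with all $u_{ij}\geq0$. For real matrices $G_k$ with zero row sums, $\xi_M(G_1,\dots,G_r)$ is the supremum of those $\xi\in\R$ for which some irreducible $U\in\cal W$ satisfies $U(G_k-\xi I)\succeq0$ for every $k$.
\end{definition}

\begin{definition}
The ergodicity coefficient of a real matrix $P$ with constant row sums is
\[
\erg(P)=\tfrac12\max_{i,j}\sum_a|P_{ia}-P_{ja}|.
\]
Let $\alpha\in\R$ and $\tau>0$. A real matrix $G$ with zero row sums is of \emph{type $(\alpha,\tau)$} if $\erg(\alpha I-G)\leq\tau$.
\end{definition}

A Laplacian matrix $G$ with weighted outdegrees at most $\Delta$ is of type $(\Delta,\Delta)$, since $\Delta I-G$ is nonnegative with row sums $\Delta$. If $\Delta I-G$ is scrambling, i.e.\ any two rows have a positive entry in a common column, then $G$ is of type $(\Delta,\tau)$ with $\tau<\Delta$.

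\begin{lemma}[cf.\ \cite{dobrushin}]\label{lem:erg}
If $P$ has constant row sums and $y_1,\dots,y_n$ lie in a normed space, then
\[
\Big\|\sum_a(P_{ia}-P_{ja})y_a\Big\|\leq\erg(P)\max_{a,b}\|y_a-y_b\|.
\]
\end{lemma}
\begin{pf}
The positive and the negative coefficients have the same total mass, which is at most $\erg(P)$. The sum is this mass times a difference of two convex combinations of the $y_a$.
\end{pf}

Vectors $v_1,\dots,v_r$ form a \emph{Parseval frame} if $\sum_kv_kv_k^*=I$. Let $\lambda(m)$ be the largest absolute projection constant of an $m$-dimensional real normed space. We use it only through the formula of Chalmers and Lewicki \cite{cl} (see also \cite{fs}),
\begin{equation}\label{eqn:cl}
\lambda(m)=\sup\rho(|\Gamma|),
\end{equation}
where $\Gamma=(v_l^Tv_k)$ ranges over the Gram matrices of finite Parseval frames in $\R^m$. The bound $\lambda(m)\leq\delta_m$ was stated by K\"onig and Tomczak-Jaegermann \cite{ktj} and proved by Der\c{e}gowska and Lewandowska \cite{dl}.

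For $m=2,3,7,23$ there is an equiangular Parseval frame of $m(m+1)/2$ vectors in $\R^m$ \cite{ls,dl26}. Its Gram matrix satisfies
\begin{equation}\label{eqn:etf}
\Gamma_{ll}=\frac2{m+1},\quad |\Gamma_{lk}|=\frac{2}{(m+1)\sqrt{m+2}}\quad(l\neq k).
\end{equation}
Every row of $|\Gamma|$ sums to $\delta_m$, so $\rho(|\Gamma|)=\delta_m$.

\section{Continuous-time systems}\label{sec:continuous}

The state $x=(x_1,\dots,x_n)$, with $x_i\in\R^m$, evolves by
\begin{equation}\label{eqn:main}
\dot x=F(x,t)-\sum_{k=1}^r(G_k\otimes D_k)x,
\end{equation}
where $F(x,t)=(f(x_1,t),\dots,f(x_n,t))$. The matrices $G_k$ and $D_k$ are constant, and we assume that solutions exist for all $t\geq0$. Eq.~(\ref{eqn:main}) is \emph{globally synchronizing} if $x_i-x_j\to0$ for all $i,j$ along every solution.

\begin{definition}\label{def:adm}
Let $\xi\in\R$. The system $(f,D_1,\dots,D_r)$ is \emph{$\xi$-admissible} if the $D_k$ are symmetric positive semidefinite and, with $D=\sum_kD_k$, there is $c>0$ such that for all $y,z,t$
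\[
(y-z)^T\big(f(y,t)-f(z,t)-\xi D(y-z)\big)\leq-c\|y-z\|^2 .
\]
\end{definition}

In \cite{wu} the inner product may carry a symmetric weight $V\succ0$. When the $VD_k$ are symmetric positive semidefinite, the substitution $x_i\mapsto V^{1/2}x_i$ reduces that setting to ours.

\begin{lemma}[{\cite[Theorem 3.1]{wu}}]\label{lem:lyap}
For a $\xi$-admissible system, Eq.~(\ref{eqn:main}) is globally synchronizing if some irreducible $U\in\cal W$ satisfies
\begin{equation}\label{eqn:cond}
\sum_kU(G_k-\xi I)\otimes D_k\succeq0 .
\end{equation}
Such a $U$ exists whenever $\xi<\xi_M(G_1,\dots,G_r)$.
\end{lemma}
\begin{pf}
The function $W=\sum_{i<j}u_{ij}\|x_i-x_j\|^2$ satisfies $\dot W\leq-2cW$. If $\xi<\xi_M$, then some irreducible $U\in\cal W$ has $U(G_k-\xi I)\succeq0$ for all $k$. As $D_k$ is symmetric positive semidefinite, each term of Eq.~(\ref{eqn:cond}) is then positive semidefinite.
\end{pf}

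The next quantity refers only to the dynamics, and not to any class of Lyapunov functions.

\begin{definition}
Let $\kappa(r,m)$ be the infimum of the numbers $\kappa$ with the following property. For all $n,\alpha,\tau$ and all $\xi<\alpha-\kappa\tau$, every family of at most $r$ matrices of type $(\alpha,\tau)$ globally synchronizes every $\xi$-admissible system of dimension at most $m$.
\end{definition}

\subsection{Bounds that do not depend on the number of nodes}

We first show that an obstruction to Eq.~(\ref{eqn:cond}) can be compressed to a matrix indexed by the networks.

\begin{lemma}\label{lem:dual}
Let $G_1,\dots,G_r$ be of type $(\alpha,\tau)$. Let $D_k=v_kv_k^T$ with $v_k\in\R^m$, where $\Pi=\sum_kD_k$ is a nonzero orthogonal projection. Suppose that for $\xi=\alpha-\omega\tau$ no irreducible $U\in\cal W$ satisfies Eq.~(\ref{eqn:cond}). Then on some nonempty subset of $\{1,\dots,r\}$ there are weights $w_k>0$ with sum $1$ and numbers $b_{lk}\in[0,1]$ such that
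\begin{enumerate}
\item $b_{ll}=1$ for all $l$;
\item the matrix $(b_{lk}^2)$ has rank at most $m(m+1)/2$;
\item $\langle b\rangle\geq\omega\langle b^2\rangle$ and $\langle b^2\rangle\geq1/m$.
\end{enumerate}
Here $\langle g(b)\rangle$ denotes $\sum_{l,k}w_lw_kg(b_{lk})$.
\end{lemma}
\begin{pf}
Put $P_k=\alpha I-G_k$, so that $G_k-\xi I=\omega\tau I-P_k$. The quadratic form of the matrix in Eq.~(\ref{eqn:cond}) is $\sum_{i<j}u_{ij}\Phi_{ij}(x)$, where
\begin{multline*}
\Phi_{ij}(x)=\sum_kv_k^T(x_i-x_j)\Big[\omega\tau\,v_k^T(x_i-x_j)\\
-\sum_a\big((P_k)_{ia}-(P_k)_{ja}\big)v_k^Tx_a\Big].
\end{multline*}
This depends only on the orthogonal projection of $x$ onto ${\cal X}=e^\perp\otimes\operatorname{range}\Pi$. Let $\cal C$ be the convex hull of the vectors $(\Phi_{ij}(x))_{i<j}$ for unit $x\in\cal X$. It is compact.

Suppose that $\cal C$ misses the nonpositive orthant. Strict separation gives $u_{ij}\geq0$ with $\sum u_{ij}\Phi_{ij}$ bounded below by a positive constant on the unit sphere of $\cal X$. Increasing all $u_{ij}$ slightly gives an irreducible $U$ satisfying Eq.~(\ref{eqn:cond}), contrary to the hypothesis. So $\cal C$ meets the orthant. Since the $\Phi_{ij}$ are homogeneous, there are finitely many nonzero $x^{(\nu)}\in\cal X$ with $\sum_\nu\Phi_{ij}(x^{(\nu)})\leq0$ for all $i<j$.

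Let $X_i$ be the matrix with columns $x_i^{(\nu)}$, and set
\[
h_k=\max_{i,j}\|(X_i-X_j)^Tv_k\|.
\]
Apply the Cauchy--Schwarz inequality in $\nu$, and Lemma \ref{lem:erg} to the vectors $X_a^Tv_k$. For every $Z=X_i-X_j$ this gives
\begin{equation}\label{eqn:pair}
\omega\sum_k\|Z^Tv_k\|^2\leq\sum_kh_k\|Z^Tv_k\|.
\end{equation}
The columns of $Z$ lie in the range of $\Pi$, so $\sum_k\|Z^Tv_k\|^2=\|Z\|_F^2$. Some $Z$ is nonzero, and hence so is some $h_k$. Indices with $h_k=0$ contribute nothing to these sums, and we discard them. Scale the $x^{(\nu)}$ so that $\sum h_k^2=1$. For each remaining $l$ choose a difference $Z_l$ that attains $h_l$, and define
\[
w_k=h_k^2,\qquad b_{lk}=\|Z_l^Tv_k\|/h_k .
\]
Then $0\leq b_{lk}\leq1$ and 1) holds. Also $b_{lk}^2$ is the trace inner product of the symmetric $m$ by $m$ matrices $Z_lZ_l^T$ and $v_kv_k^T/h_k^2$, which gives 2).

Let $q_l=\sum_kw_kb_{lk}^2=\|Z_l\|_F^2$. Eq.~(\ref{eqn:pair}) says that $\omega q_l\leq\sum_kw_kb_{lk}$. Averaging over $l$ gives $\langle b\rangle\geq\omega\langle b^2\rangle$. Finally, $w_l=\|Z_l^Tv_l\|^2\leq q_l\|v_l\|^2$, so $\sum_lw_l/q_l\leq\tr\Pi\leq m$. Therefore
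\[
1\leq\Big(\sum_lw_lq_l\Big)\Big(\sum_l\frac{w_l}{q_l}\Big)\leq m\langle b^2\rangle,
\]
which completes 3).
\end{pf}

By 3), every $\varphi>0$ satisfies
\begin{equation}\label{eqn:var}
\langle(b-\varphi)^2\rangle\leq\varphi^2-(2\varphi\omega-1)\langle b^2\rangle .
\end{equation}
The two constants in Eq.~(\ref{eqn:const}) come from two choices of $\varphi$.

\begin{theorem}\label{thm:r}
If $G_1,\dots,G_r$ are of type $(\alpha,\tau)$, then
\[
\xi_M(G_1,\dots,G_r)\geq\alpha-\frac{1+\sqrt r}{2}\,\tau .
\]
\end{theorem}
\begin{pf}
Take $m=r$ and $D_k=E_k$. Then Eq.~(\ref{eqn:cond}) says exactly that $U(G_k-\xi I)\succeq0$ for all $k$. Suppose that it has no irreducible solution in $\cal W$ for $\xi=\alpha-\omega\tau$, where $\omega>0$. Apply Lemma \ref{lem:dual} and put $\varphi=1/(2\omega)$ in Eq.~(\ref{eqn:var}). Keeping only the terms with $l=k$, we get
\[
\varphi^2\geq(1-\varphi)^2\sum_lw_l^2\geq(1-\varphi)^2/r .
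\]
Hence $2\omega-1\leq\sqrt r$. So a solution exists for every $\omega>(1+\sqrt r)/2$.
\end{pf}

The matrix $U$ in Theorem \ref{thm:r} works for all choices of the $D_k$. By letting $U$ depend on them, we can remove the dependence on $r$.

\begin{theorem}\label{thm:m}
Let $G_1,\dots,G_r$ be of type $(\alpha,\tau)$, let the $D_k$ be symmetric positive semidefinite of order $m$, and let $\xi<\alpha-\delta_m\tau$. Then some irreducible $U\in\cal W$ satisfies Eq.~(\ref{eqn:cond}). In particular, Eq.~(\ref{eqn:main}) is globally synchronizing for every $\xi$-admissible system of dimension $m$.
\end{theorem}
\begin{pf}
We may assume $D\neq0$. Eq.~(\ref{eqn:cond}) is unchanged by a common invertible congruence of the $D_k$, so we may assume that $D$ is an orthogonal projection. By splitting each $D_k$ into rank one terms and repeating $G_k$, we may also assume $D_k=v_kv_k^T$. Suppose that there is no $U$. Then Lemma \ref{lem:dual} applies with some $\omega>\delta_m$.

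Let $N=m(m+1)/2$ and $\varphi=1/\sqrt{m+2}$. The matrix $H=(\sqrt{w_lw_k}\,b_{lk}^2)$ has rank at most $N$. List its nonzero singular values, padded with zeros, as $\sigma_1\geq\dots\geq\sigma_N$. Then $\sum\sigma_i\geq\tr H=1$ and $\sum\sigma_i^2=\langle b^4\rangle$. Testing $H$ on the unit vector $(\sqrt{w_k})$ gives $\sigma_1\geq\langle b^2\rangle$. Thus
\begin{align*}
\langle(b^2-\varphi^2)^2\rangle&=\sum_i\sigma_i^2-2\varphi^2\langle b^2\rangle+\varphi^4\\
&\geq(\sigma_1-\varphi^2)^2+\sum_{i\geq2}\sigma_i^2\\
&\geq\frac1N\Big(\sum_i\sigma_i-\varphi^2\Big)^2\geq\frac{(1-\varphi^2)^2}{N}.
\end{align*}
Since $b_{lk}+\varphi\leq1+\varphi$, it follows that $\langle(b-\varphi)^2\rangle\geq(1-\varphi)^2/N$. By Eq.~(\ref{eqn:var}),
\begin{align*}
(2\varphi\omega-1)\,m\langle b^2\rangle&\leq m\varphi^2-\frac{2(1-\varphi)^2}{m+1}\\
&=\frac{m-3+4\varphi}{m+1}=2\varphi\delta_m-1 .
\end{align*}
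The last quantity is positive for all $m\geq1$. Since $\omega>\delta_m$ and $m\langle b^2\rangle\geq1$, the left side exceeds it. This is a contradiction.
\end{pf}

The value of $\varphi$ and the use of a rank bound for the squared entries come from Bukh and Cox \cite{bc} and from \cite{dl}. There the entries are absolute cosines between frame vectors. Here they come from the networks through Lemma \ref{lem:dual}, and the matrix need not be symmetric.

\subsection{Networks obtained by relabeling one tree}

All our examples use one construction. Let $\F$ be $\R$ or $\C$, and let $\Omega\subset\F$ be a finite group of roots of unity with at least two elements. Fix $r\geq2$, $L\geq1$ and numbers $S_{lk}\in\Omega$ for $1\leq l,k\leq r$, with $S_{ll}=1$. The vertices are a root $o$ and the triples $(l,\zeta,j)$ with $1\leq l\leq r$, $\zeta\in\Omega$ and $1\leq j\leq L$. We read $(l,\zeta,0)$ as $o$. In the $k$-th tree, the parent of $(l,\zeta,j)$ is
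\[
(k,\zeta,j-1)\ \text{ if }l=k,\qquad(k,\zeta S_{lk},L)\ \text{ if }l\neq k .
\]
Each tree consists of $|\Omega|$ paths of length $L$ attached to the root, with $(r-1)L$ leaves at the far end of each path. In particular, the $r$ trees are isomorphic.

Let $T_k$ be the $0$--$1$ matrix whose $i$-th row marks the parent of $i$ in the $k$-th tree, the root being its own parent. Define
\begin{equation}\label{eqn:G}
G_k=\tau(I-T_k)+(\alpha-\tau)(I-J/n).
\end{equation}
Since $\alpha I-G_k=\tau T_k+(\alpha-\tau)J/n$, these matrices are of type $(\alpha,\tau)$. For $\alpha=\tau=1$ they are the Laplacian matrices of the unweighted trees, with edges directed towards the root. For $\alpha>\tau$ they are Laplacian matrices of strongly connected graphs.

\begin{lemma}\label{lem:single}
If $T_k$ is the parent matrix of any rooted tree, then the matrix in Eq.~(\ref{eqn:G}) has $\xi_M(G_k)=\alpha$.
\end{lemma}
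\begin{pf}
Modulo $e$, all eigenvalues of $G_k$ equal $\alpha$. Their real parts bound $\xi_M$ from above \cite[Theorem 3.6]{wu}. For the lower bound, let $i'$ be the parent of $i$ and $d_i$ the depth of $i$. Let $U\in\cal W$ give weight $\eta^{2d_i}$ to each tree edge $\{i,i'\}$, where $\eta>0$. For $z\in\R^n$ put $y_i=\eta^{d_i}(z_i-z_{i'})$. Then
\[
z^TU(G_k-\xi I)z=(\alpha-\xi)\sum_iy_i^2-\tau\eta\sum_iy_iy_{i'} .
\]
For $\xi<\alpha$ this form is nonnegative once $\eta$ is small.
\end{pf}

\begin{lemma}\label{lem:eig}
Let $v_1,\dots,v_r\in\F^m$, $B\in\F^{m\times m}$, $\Gamma_{lk}=v_l^*Bv_k$ and $\rho=\rho(|\Gamma|)>0$. Suppose that $S_{lk}\Gamma_{lk}=|\Gamma_{lk}|$ for all $l,k$, and that $\Gamma_{ll}\leq\theta\rho$ for all $l$, where $0<\theta<1$. Then $\sum_kT_k\otimes Bv_kv_k^*$ has a real eigenvalue $\omega\geq(1-\theta^L)\rho$ with an eigenvector $x\in\F^{nm}$ satisfying $\sum_ix_i=0$.
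\end{lemma}
\begin{pf}
Define a nonnegative matrix $M$ on arrays $s=(s_{l,j})$, with $1\leq l\leq r$ and $1\leq j\leq L$, by
\[
(Ms)_{l,j}=\Gamma_{ll}s_{l,j-1}+\sum_{k\neq l}|\Gamma_{lk}|s_{k,L},\qquad s_{l,0}=0 .
\]
Let $h\geq0$ be a Perron vector of $|\Gamma|$, and set $\tilde s_{l,j}=h_l(1-\theta^j)$. With $t_l=\Gamma_{ll}/\rho\leq\theta$ we have
\begin{align*}
(M\tilde s)_{l,j}&=\rho h_l\big[t_l(1-\theta^{j-1})+(1-t_l)(1-\theta^L)\big]\\
&\geq\rho h_l\big[\theta(1-\theta^{j-1})+(1-\theta)(1-\theta^L)\big]\\
&\geq\rho(1-\theta^L)\tilde s_{l,j}.
\end{align*}
Hence $\omega=\rho(M)\geq(1-\theta^L)\rho$. Let $s$ be a Perron vector of $M$. Put $x_o=0$ and
\[
x_{(l,\zeta,j)}=\frac\zeta\omega B\Big(s_{l,j-1}v_l+\sum_{k\neq l}S_{lk}s_{k,L}v_k\Big).
\]
Then $v_l^*x_{(l,\zeta,j)}=\zeta(Ms)_{l,j}/\omega=\zeta s_{l,j}$, and in particular $x\neq0$. So $v_k^*$, applied to the state at the $k$-th parent of $(l,\zeta,j)$, gives $\zeta s_{l,j-1}$ if $k=l$ and $\zeta S_{lk}s_{k,L}$ otherwise. Multiplying by $Bv_k$ and summing over $k$ gives $\omega x_{(l,\zeta,j)}$. The equation at the root is trivial. Finally, $\sum_ix_i=0$ because $\sum_{\zeta\in\Omega}\zeta=0$.
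\end{pf}

\begin{corollary}\label{cor:diverge}
In Lemma \ref{lem:eig}, suppose also that the $v_k$ form a Parseval frame and that $B$ is invertible with $B^{-1}\succeq I$. Let $D_k=v_kv_k^*$, let $G_k$ be given by Eq.~(\ref{eqn:G}), and let $\xi>\alpha-\rho\tau$. For all large $L$ there is a linear autonomous $f$ such that the system is $\xi$-admissible and some difference $x_i-x_j$ grows exponentially along a solution of Eq.~(\ref{eqn:main}). If $\F=\C$, we regard $\C^m$ as $\R^{2m}$.
\end{corollary}
\begin{pf}
For large $L$ there is $\epsilon>0$ with $\alpha+\epsilon-\omega\tau<\xi$. Let
\[
f(y)=(\alpha+\epsilon)y-\omega\tau B^{-1}y .
\]
The system is $\xi$-admissible because $D=I$ and $B^{-1}\succeq I$. The eigenvector $x$ satisfies $(J\otimes I)x=0$, and therefore
\[
\sum_k(G_k\otimes D_k)x=\alpha x-\omega\tau(I\otimes B^{-1})x .
\]
Thus $\exp(\epsilon t)x$ is a solution. The $x_i$ are not all equal, since they sum to zero and $x\neq0$.
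\end{pf}

\subsection{Optimality in the number of networks}

\begin{theorem}\label{thm:rsharp}
Let $r\geq2$, $\alpha\in\R$, $\tau>0$ and $\xi>\alpha-\frac{1+\sqrt r}2\tau$. There are matrices $G_1,\dots,G_r$ of the form (\ref{eqn:G}) and a linear $\xi$-admissible system of dimension $2r$ for which Eq.~(\ref{eqn:main}) has exponentially growing differences. Moreover,
\[
\xi_M(G_k)=\alpha\ \text{ for all }k,\qquad\xi_M(G_1,\dots,G_r)\leq\xi .
\]
If a real Hadamard matrix of order $r$ exists, the dimension can be taken to be $r$, with $D_k=E_k$.
\end{theorem}
\begin{pf}
Let $\Omega$ be the group of $r$-th roots of unity, and let
\[
Q_{lk}=r^{-1/2}\exp\big(2\pi\mathrm{i}\,l(k-l)/r\big).
\]
This is a Fourier matrix with rescaled rows. It is unitary, and its diagonal entries are $r^{-1/2}$. In the Hadamard case take instead $\Omega=\{\pm1\}$ and let $\sqrt r\,Q$ be a Hadamard matrix, with row signs chosen to make the diagonal positive.

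Put $S_{lk}=\sqrt r\,\overline{Q_{lk}}$, $v_k=e_k$ and $B=\frac12(I+\gamma Q)$, where $0<\gamma<1$. Then $B$ is invertible. For $y=Bz$,
\begin{align*}
\operatorname{Re}y^*(B^{-1}-I)y&=\tfrac14\operatorname{Re}\,(z+\gamma Qz)^*(z-\gamma Qz)\\
&=\tfrac14(1-\gamma^2)\|z\|^2\geq0 .
\end{align*}
Here $\Gamma=B$, and $S_{lk}\Gamma_{lk}=|\Gamma_{lk}|$. Every row of $|\Gamma|$ sums to $\rho=(1+\gamma\sqrt r)/2$, which exceeds $\Gamma_{ll}$. For $\gamma$ close to $1$ we have $\xi>\alpha-\rho\tau$, and Corollary \ref{cor:diverge} applies. The statements on $\xi_M$ follow from Lemmas \ref{lem:single} and \ref{lem:lyap}.
\end{pf}

If $\xi<\alpha$, the same system synchronizes when any one of the $G_k$ is used in place of all $r$ networks. The failure is therefore caused by the labelings alone. Taking $\alpha=\tau=1$ in Theorem \ref{thm:r}, Lemma \ref{lem:single} and Theorem \ref{thm:rsharp} shows how far the equality asked about in \cite{wu} can fail for trees.

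\begin{corollary}
Let $r\geq2$. Over all families of $r$ Laplacian matrices of unweighted spanning trees on a common vertex set, each directed towards its root,
\[
\sup\Big(\min_k\xi_M(G_k)-\xi_M(G_1,\dots,G_r)\Big)=\frac{1+\sqrt r}2 .
\]
\end{corollary}

If the networks need not be trees, Theorem \ref{thm:r} can hold with equality on $r^2$ vertices. Use the vertices $(l,\zeta)$, and let $T_k$ send $(l,\zeta)$ to $(k,\zeta S_{lk})$. Then $x_{(l,\zeta)}=\zeta B\sum_kS_{lk}e_k$ is an eigenvector as in Lemma \ref{lem:eig}, with $\omega=\rho$. The graphs do not depend on $\gamma$, so we can let $\gamma\to1$.

The earlier lower bound $\min_k\min_{z\perp e}z^TG_kz/z^Tz$ of \cite[Theorem 3.4]{wu} can be better than Theorem \ref{thm:r} for particular graphs, but it is not uniform in $n$. In our trees, let $z$ be $+1$ and $-1$ at the far ends of two paths, $\pm((r-1)L)^{-1/2}$ on their respective leaves, and $0$ elsewhere. The quotient is $\alpha-\frac\tau2\sqrt{(r-1)L}$, which tends to $-\infty$ with $L$.

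\subsection{Optimality in the dimension}

\begin{theorem}\label{thm:msharp}
For all $r$ and $m$ we have $\kappa(r,m)\leq\min\{\frac{1+\sqrt r}2,\delta_m\}$. Furthermore:
\begin{enumerate}
\item $\kappa(r,m)=\frac{1+\sqrt r}2$ if $m\geq2r$, or if $m\geq r$ and a real Hadamard matrix of order $r$ exists;
\item $\kappa(r,m)=\delta_m$ if $m\in\{2,3,7,23\}$ and $r\geq m(m+1)/2$;
\item $\lambda(m)\leq\sup_r\kappa(r,m)\leq\delta_m$ for all $m\geq2$, and $\sup_r\kappa(r,m)/\sqrt m\to1$ as $m\to\infty$.
\end{enumerate}
\end{theorem}
\begin{pf}
The upper bound follows from Lemma \ref{lem:lyap} and Theorems \ref{thm:r} and \ref{thm:m}. To obtain Eq.~(\ref{eqn:cond}) in dimension less than $m$, pad the $D_k$ with zeros.

For $r\geq2$, part 1) follows from Theorem \ref{thm:rsharp}. For $r=1$, take one directed edge of weight $1$, $D_1=1$ and $f(y)=y$. This system is $\xi$-admissible for all $\xi>1$, but we need failure just above $\alpha-\tau$. So we regard the edge as being of type $(2,1)$, which it is because $\erg(2I-G)=1$. The difference $x_1-x_2$ is constant, and hence $\kappa(1,1)\geq1$.

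Next, take any real Parseval frame of $r$ vectors in $\R^m$ with $\rho(|\Gamma|)>1$. Its Gram matrix is an orthogonal projection, so $\Gamma_{ll}\leq1$. Apply Corollary \ref{cor:diverge} with $B=I$, $\Omega=\{\pm1\}$ and $S_{lk}$ the sign of $\Gamma_{lk}$, taken as $1$ at zero entries. It gives
\[
\kappa(r,m)\geq\rho(|\Gamma|).
\]
With Eq.~(\ref{eqn:etf}) this proves 2). With Eq.~(\ref{eqn:cl}) and $\lambda(m)\geq\lambda(2)>1$ it proves the lower bound in 3).

For the limit we use the mutually unbiased bases of Wocjan and Beth \cite{wb}. Fix an integer $\beta\geq2$. For all large $d$ there are $\beta-2$ mutually orthogonal Latin squares of order $d$ \cite{ces}. They give $\beta$ partitions of $d^2$ points into blocks of size $d$, such that blocks from different partitions meet in one point. By Paley's construction and the prime number theorem for primes $3$ modulo $4$, there is a Hadamard matrix of order $d=(1-o(1))\sqrt m$ with $d^2\leq m$. Place each of its rows on each block, and divide by $\sqrt{\beta d}$. The result is a Parseval frame in $\R^{d^2}$, and every row of $|\Gamma|$ sums to $(1+(\beta-1)d)/\beta$. So the lower limit is at least $1-1/\beta$ for every $\beta$. Since $\delta_m/\sqrt m\to1$, the limit is $1$.
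\end{pf}

This settles planar systems for every number of networks:
\[
\kappa(1,2)=1,\quad\kappa(2,2)=\tfrac{1+\sqrt2}2,\quad\kappa(r,2)=\tfrac43\ \ (r\geq3).
\]
In dimension three, $\kappa(r,3)=\frac{1+\sqrt5}2$ for all $r\geq6$. The six extremal networks couple the systems along the six diagonals of an icosahedron.

\subsection{Strong coupling}

If we only ask whether sufficiently strong coupling synchronizes, and $\sum_kD_k=I$, then the constant can be identified in every dimension.

\begin{theorem}\label{thm:strong}
Let $m\geq2$, and consider Eq.~(\ref{eqn:main}) with $G_k$ replaced by $\sigma G_k$. Assume that the $G_k$ are of type $(\alpha,\tau)$ and that the $D_k$ are symmetric positive semidefinite with $\sum_kD_k=I$.
\begin{enumerate}
\item If $\alpha>\lambda(m)\tau$ and $f$ is globally Lipschitz, uniformly in $t$, then the network is globally synchronizing for all large $\sigma$.
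\item If $\tau\leq\alpha<\lambda(m)\tau$, then for some $r$ there are Laplacian matrices $G_k$ of the form (\ref{eqn:G}) and positive definite $D_k$ with sum $I$ such that the network with $f=0$ is not globally synchronizing for any $\sigma>0$.
\end{enumerate}
\end{theorem}
\begin{pf}
For 1), split the $D_k$ so that $D_k=v_kv_k^T$ for a Parseval frame with Gram matrix $\Gamma$. Let $P_k=\alpha I-G_k$. Let $\mu$ be an eigenvalue of $\sum_kP_k\otimes D_k$ on the quotient by $e\otimes\C^m$, and let $x$ represent an eigenvector. Then
\[
\mu(x_i-x_j)=\sum_kv_k\sum_a\big((P_k)_{ia}-(P_k)_{ja}\big)v_k^Tx_a .
\]
Put $h_k=\max_{i,j}|v_k^T(x_i-x_j)|$, so that $h\neq0$. Multiplying by $v_l^T$ and using Lemma \ref{lem:erg} gives $|\mu|h\leq\tau|\Gamma|h$ entrywise. Hence $|\mu|\leq\tau\lambda(m)<\alpha$.

All eigenvalues of $\sum_kG_k\otimes D_k$ on the quotient therefore have positive real part. Lyapunov's theorem gives a positive definite quadratic form $W$ on the quotient with $\dot W\leq(C-c\sigma)W$. Here $c>0$, and $C$ accounts for the Lipschitz term. Neither depends on $\sigma$, which proves 1).

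For 2), use Eq.~(\ref{eqn:cl}) to choose a Parseval frame with $\rho(|\Gamma|)>\alpha/\tau\geq1$. For large $L$, Lemma \ref{lem:eig} with $B=I$ shows that $\sum_kG_k\otimes v_kv_k^T$ has the eigenvalue $\alpha-\omega\tau<0$ on the quotient. An eigenvalue with negative real part persists for $D_k=(1-\eta)v_kv_k^T+\eta I/r$ with small $\eta>0$.
\end{pf}

For example, let $v_k=\sqrt{2/3}\,(\cos\frac{2\pi k}3,\sin\frac{2\pi k}3)^T$ for $k=1,2,3$, with $S_{lk}=-1$ for $l\neq k$ and $L=2$. This gives three trees on $13$ vertices. On arrays that do not depend on $l$, the matrix $M$ acts as
\[
\frac23\begin{pmatrix}0&1\\1&1\end{pmatrix}.
\]
So $\sum_k(I-T_k)\otimes v_kv_k^T$ has the negative eigenvalue $(2-\sqrt5)/3$, although the common root influences every node in each of the three networks.

\section{Discrete-time systems}\label{sec:discrete}

We now turn to the coupled maps
\begin{equation}\label{eqn:discrete}
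x(p+1)=\Big(I-\sum_{k=1}^rG_k(p)\otimes D_k\Big)F(x(p),p).
\end{equation}
The criterion in \cite[Theorem 4.1]{wu} requires commuting normal matrices $G_k$. Without that hypothesis, the same trees determine the worst case, and the factor is $\sqrt r$.

\begin{theorem}\label{thm:discrete}
Let all $G_k(p)$ be of type $(1,\tau)$, let the $D_k$ be symmetric positive semidefinite with $\sum_kD_k=I$, and let each $f(\cdot,p)$ have Euclidean Lipschitz constant at most $K$. If $K\tau\sqrt{\min\{r,m\}}<1$, then Eq.~(\ref{eqn:discrete}) is globally synchronizing.

Conversely, let $r\geq2$ and $K\tau\sqrt r>1$. Then there is such a system, with constant $G_k$ of the form (\ref{eqn:G}) and linear $f$, whose differences grow exponentially. We can take $m=2r$, or $m=r$ if a real Hadamard matrix of order $r$ exists.
\end{theorem}
\begin{pf}
Let $R(p)=\max_{i,j}\|x_i(p)-x_j(p)\|$. The matrix in Eq.~(\ref{eqn:discrete}) equals $\sum_k(I-G_k(p))\otimes D_k$. By Lemma \ref{lem:erg}, $x_i(p+1)-x_j(p+1)=\sum_kD_ky_k$ with $\|y_k\|\leq K\tau R(p)$. For a unit vector $u$,
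\begin{align*}
\sum_k\|D_ku\|&\leq\sum_k\|D_k\|^{1/2}(u^TD_ku)^{1/2}\\
&\leq\Big(\sum_k\|D_k\|\Big)^{1/2}\leq\sqrt{\min\{r,m\}},
\end{align*}
because $\|D_k\|\leq\min\{1,\tr D_k\}$. Hence $R(p+1)\leq K\tau\sqrt{\min\{r,m\}}\,R(p)$.

For the converse, take $Q$, $S$ and $v_k$ from the proof of Theorem \ref{thm:rsharp}, and put $\alpha=1$, $D_k=E_k$ and $f(y)=KQy$. Apply Lemma \ref{lem:eig} with $B=Q$, so that $\rho=\sqrt r$. Choose $L$ with $K\tau\omega>1$, and let $x$ be the eigenvector. Each step of Eq.~(\ref{eqn:discrete}) multiplies the nonsynchronous state $(I\otimes Q^{-1})x$ by $K\tau\omega$.
\end{pf}

\section{Conclusions}

For constant networks of type $(\alpha,\tau)$ and symmetric positive semidefinite inner coupling matrices, two conclusions follow. First, the worst-case synchronization threshold of $r$ networks, over all sizes and state dimensions, is exactly $\alpha-\frac{1+\sqrt r}2\tau$. Quadratic Lyapunov functions certify every level below it, and relabelings of a single network with threshold $\alpha$ fail at any level above it. Second, in a fixed dimension the loss stays bounded however many networks are used. The optimal factor lies between $\lambda(m)$ and $\delta_m$, which coincide for $m=2,3,7,23$. We have not determined its exact value in the other dimensions $m\geq4$.

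\end{document}
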